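# GAMES IN THE DIFFUSION COEFFICIENT: HOMOGENIZED HAMILTONIANS AND THE EXACT CONDITION FOR A VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum games for a semilinear heat equation in dimension $N\ge2$. Its scalar conductivity $a(u,\lambda)$ is set jointly by a control and a disturbance, both using sampled feedback strategies. For linear terminal payoffs and $H^1_0$ data we compute the upper and lower values to first order in the horizon. They are governed by explicit homogenized Hamiltonians, which in general differ from those of Isaacs. We then find all conductivities $a$ for which the game has a value for every initial state and every continuous payoff of the trajectory. Isaacs' condition is necessary for this but not sufficient. If the players also pay for their actions, a value exists for all data only when one player has no influence on $a$. Unless $a$ is a product, randomization does not remove this obstruction.

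*AMS subject classification:* Primary 49N70, 49J35; Secondary 35B27, 35K58.

*Key words and phrases:* min-max control, differential game, Isaacs' condition, control in coefficients, homogenization.

## 1. Introduction

This paper concerns min-max control of a parabolic equation whose principal part is contested by two players.

Let $T=[0,b]$ and let $Z\subseteq\mathbb R^N$, $N\ge2$, be bounded and open. The system is

$$
\begin{cases}
\dfrac{\partial x}{\partial t}-\operatorname{div}\big(a(u(t,z),\lambda(t,z))Dx\big)=f(t,x)\quad\text{on }T\times Z,\\
x(0)=x_0,\qquad x|_{T\times\partial Z}=0 .
\end{cases}\tag{1}
$$

The control $u$ and the disturbance $\lambda$ are measurable maps from $T\times Z$ into compact metric spaces $U$ and $E$. The conductivity $a$ is continuous and positive. The controller minimizes, and the disturbance maximizes,

$$J(u,\lambda)=\Psi(x)+\int_0^b\!\!\int_Z g(u,\lambda)\,dz\,dt .$$

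Papageorgiou [14] studied the problem $\inf_u\sup_\lambda J$ when $\lambda$ is a fixed unknown parameter, the principal part depends on it continuously for G-convergence, and the control enters the forcing term. We let the disturbance vary in time, let the control act on the material too, and allow each side to react to the other. The question is whether the cost that the controller can guarantee equals the cost that the disturbance can force.

Let $\pi=\{0=t_0<\dots<t_n=b\}$. A *$\pi$-strategy* of the controller is a map $\lambda\mapsto\delta[\lambda]$ such that $\delta[\lambda]$ on $(t_q,t_{q+1})\times Z$ depends only on $\lambda$ on $(0,t_q)\times Z$. Strategies $u\mapsto\gamma[u]$ of the disturbance are defined in the same way. Put

$$V^+=\inf_{\pi,\delta}\ \sup_\lambda J(\delta[\lambda],\lambda),\qquad V^-=\sup_{\pi,\gamma}\ \inf_u J(u,\gamma[u]).$$

Two strategies determine a unique pair $(u,\lambda)$, so $V^-\le V^+$. The game *has a value* if equality holds.

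A *random $\pi$-strategy* depends in addition on a private random parameter, and is jointly measurable in this parameter and the opponent's input. Here inputs carry the topology of convergence in measure. We write $\hat V^+_\pi$ and $\hat V^-_\pi$ for the inf-sup and the sup-inf of $\mathbb EJ$ over independent random $\pi$-strategies.

Finite-dimensional games have a value under Isaacs' condition [6], [8], [10]. For (1) that condition reads

$$\min_u\max_\lambda\,(a\,\xi\cdot\eta+g)=\max_\lambda\min_u\,(a\,\xi\cdot\eta+g)\qquad(\xi,\eta\in\mathbb R^N).$$

Without it, the randomized gap in finite dimensions still tends to zero with the mesh of $\pi$ [4]. The infinite-dimensional theories of Kocan–Soravia–Święch [9] and Bayraktar–Keller [2] treat an unbounded operator on which the players do not act. Agram–Zougar [1] study a nonzero-sum stochastic game with controls in the diffusion operator. For a single player acting on a coefficient, the need for homogenization is classical; see Murat–Tartar [13] and, for parabolic equations, Lou [12].

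For (1), the role of Isaacs' condition is taken by the following one.

**(D)** There are $0<m\le M$, $u_0\in U$ and $\lambda_-,\lambda_+\in E$ such that, for all $u$ and $\lambda$,

$$m\le a(u_0,\lambda)\le M,\qquad \frac{m^2}{M}\le a(u,\lambda_-)\le m,\qquad M\le a(u,\lambda_+)\le\frac{M^2}{m}.$$

Let (D\*) be the same condition with the players interchanged. Our main result, Theorem 8, says that for $g=0$ *the game has a value for all $x_0$ and all continuous $\Psi$ if and only if (D) or (D\*) holds*. It rests on Theorem 6, which gives all four values to first order in $b$ for linear terminal payoffs and $H_0^1$ data. Theorem 9 treats costs $g=g_1(u)-g_2(\lambda)$ and randomized play.

The proofs use three known ideas: the Murat–Tartar treatment of layered media [13], [15], a partial Legendre transform in the manner of Cherkaev–Gibiansky [5], and Blackwell's approachability argument [3]. We treat only scalar conductivities. We neither prove nor use a uniqueness theorem for the Hamilton–Jacobi equations associated with our Hamiltonians. Section 4 contains three examples.

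## 2. Preliminaries

Let $H=L^2(Z)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$, and let $X=H_0^1(Z)$. For an interval $I$ put $W(I)=\{x\in L^2(I,X):\dot x\in L^2(I,X^*)\}$. Fix $0<\alpha\le\beta$ and $F>0$. A *motion* on $I$ is a function $x\in W(I)$ with

$$\dot x=\operatorname{div}\sigma+\tilde f,\qquad \sigma=B\,Dx,$$

where $B:I\times Z\to[\alpha,\beta]$ is measurable and $\|\tilde f(t)\|\le F$. A motion on $[t_0,t_0+\tau]$ *starts near* $\bar x\in X$ if $\|x(t_0)-\bar x\|\le\tau$.

**Proposition 1.** *Let $x$ be a motion on $I=[t_0,t_0+\tau]$, $\tau\le1$, let $\bar x\in X$ and put $w=x-\bar x$. Then*

$$\sup_I\|w\|^2+\int_I(\|Dx\|^2+\|\sigma\|^2)\,dt\le C\big(\|w(t_0)\|^2+\tau F^2+\tau\|D\bar x\|^2\big),\tag{2}$$

*with $C=C(\alpha,\beta)$. If $x$ starts near $\bar x$ and $0\le\varphi\in C_c^\infty(Z)$, then*

$$\int_I\!\int_Z\varphi\,\sigma\cdot Dw\le C'\tau^{3/2},\qquad\Big|\int_I\!\int_Z\varphi\,Dw\Big|\le C'\tau^{3/2},\tag{3}$$

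*with $C'$ independent of $x$ and $I$. Finally, the motions on $T$ with a given initial state are bounded in $W(T)$ and relatively compact in $C(T,H)$.*

**Proof.** Testing with $w$ gives
$$\tfrac12\tfrac{d}{dt}\|w\|^2+\tfrac\alpha2\|Dw\|^2\le\tfrac\beta2\|D\bar x\|^2+F\|w\|.$$
This yields (2) and the bound in $W(T)$. Testing with $\varphi w$ gives
$$\iint\varphi\,\sigma\cdot Dw\le\tfrac12\int\varphi\,w(t_0)^2-\iint w\,\sigma\cdot D\varphi+\iint\varphi\tilde fw .$$
Together with (2), this proves the first part of (3). The second follows by integration by parts.

For compactness, fix a small $d>0$. By the De Giorgi–Nash estimates [11, Ch. III], the homogeneous equation run for time $d$ maps a bounded subset of $H$ into a set that is bounded in $L^\infty(Z)$ and locally equicontinuous, uniformly in $B$. So the values $x(t)$, $t\ge d$, lie within $Fd$ of a compact subset of $H$. The values with $t\le d$ are uniformly close to $x(0)$, by (2) with $\bar x$ close to $x(0)$. Hence all values lie in one compact subset of $H$. The motions are equicontinuous in $X^*$, hence in $H$, and the Arzelà–Ascoli theorem applies. Q.E.D.

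A *profile* is a $1$-periodic step function of $y\in\mathbb R$. We denote the mean over a period by $\langle\cdot\rangle$. The next statement is a version of Tartar's lemma on layered media [15].

**Proposition 2.** *Let $\theta$ be a real profile with $\langle\theta\rangle=0$, let $e,e'$ be orthonormal, and let $\chi\in L^2(I\times Z)$. Put $\theta_n(z)=\theta(nz\cdot e+\vartheta)$. Then, as $n\to\infty$,*
$$\iint\chi\theta_n\to0,\qquad\iint\chi\theta_n\,\sigma\cdot e\to0,\qquad\iint\chi\theta_n\,Dx\cdot e'\to0,$$
*uniformly in $\vartheta\in\mathbb R$ and over any set of motions bounded in $L^2(I,X)$.*

**Proof.** By density we may take $\chi$ smooth with compact support. Let $\Theta$ be a bounded primitive of $\theta$ and put $\Theta_n=n^{-1}\Theta(nz\cdot e+\vartheta)$. Then $\Theta_n=O(1/n)$ and $D\Theta_n=\theta_ne$. The first limit follows by integration by parts, and the second by testing the equation with $\chi\Theta_n$. The third integral equals $\iint\Theta_n(\partial_{e'}\chi\,\partial_ex-\partial_e\chi\,\partial_{e'}x)$. Q.E.D.

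We use Fan's minimax theorem [7] in the following form. Let $K$ be compact and convex, and let $C$ be convex. If a real function on $K\times C$ is continuous and convex in the first variable and concave in the second, then $\min_K\sup_C=\sup_C\min_K$.

## 3. Main results

The following hypotheses hold throughout.

$H(a)$: $U$ and $E$ are compact metric spaces and $a:U\times E\to(0,\infty)$ is continuous. We put $\alpha=\min a$ and $\beta=\max a$.

$H(f)$: $f:[0,\infty)\times H\to H$ is measurable in $t$, Lipschitz in $x$ uniformly in $t$, and $\sup_t\|f(t,0)\|<\infty$.

$H(J)$: $\Psi:C(T,H)\to\mathbb R$ and $g:U\times E\to\mathbb R$ are continuous.

For $x_0\in H$ and measurable $B$ with values in $[\alpha,\beta]$, problem (1) with coefficient $B$ has a unique solution $x_B\in W(T)$. These solutions are motions with a common $F$. By the energy estimate, $x_{B_n}\to x_B$ in $C(T,H)$ whenever $B_n\to B$ in measure.

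Let $P(U)$ and $P(E)$ be the weakly compact sets of probability measures on $U$ and $E$. For $\nu\in P(U)$, write
$$\mathcal A_\nu\psi=\int\psi\,d\nu,\qquad \mathcal H_\nu\psi=\Big(\int\psi^{-1}d\nu\Big)^{-1}$$
for the arithmetic and harmonic means in $u$. For $\mu\in P(E)$, the means $\mathcal A_\mu$ and $\mathcal H_\mu$ act on $\lambda$. Given $\xi,\eta\in\mathbb R^N$, define $c,s\ge0$ by
$$c^2=\tfrac12(|\xi||\eta|+\xi\cdot\eta),\qquad s^2=\tfrac12(|\xi||\eta|-\xi\cdot\eta).$$
For $j\in\mathbb R$ put

$$
\begin{aligned}
Q^-(\nu,\lambda,j)&=c^2\mathcal H_\nu a+\frac{j^2}{\mathcal A_\nu a}-2sj+\mathcal A_\nu g,\\
Q^+(u,\mu,j)&=-s^2\mathcal H_\mu a-\frac{j^2}{\mathcal A_\mu a}+2cj+\mathcal A_\mu g .
\end{aligned}
$$

The *homogenized Hamiltonians* are the following functions of $(\xi,\eta)$:

$$
\begin{aligned}
h^-&=\min_j\max_\lambda\min_\nu Q^-,&\qquad \hat h^-&=\min_j\min_\nu\max_\lambda Q^-,\\
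h^+&=\max_j\min_u\max_\mu Q^+,&\qquad \hat h^+&=\max_j\max_\mu\min_u Q^+ .
\end{aligned}\tag{4}
$$

We may restrict $j$ to $[0,\beta s]$ in the first line and to $[0,\beta c]$ in the second. So all four functions are continuous and are $O(1+|\xi||\eta|)$.

To *exchange the players* means to interchange $U$ and $E$ and to change the signs of $\Psi$, $g$ and $\eta$. This interchanges $c$ and $s$, and turns each upper value or Hamiltonian into minus the lower one.

**Proposition 3.** *Let*

$$
\begin{aligned}
F^-(\nu,\mu)&=c^2\mathcal A_\mu\mathcal H_\nu a-s^2\mathcal H_\mu\mathcal A_\nu a+\mathcal A_\mu\mathcal A_\nu g,\\
F^+(\nu,\mu)&=c^2\mathcal H_\nu\mathcal A_\mu a-s^2\mathcal A_\nu\mathcal H_\mu a+\mathcal A_\mu\mathcal A_\nu g .
\end{aligned}
$$

*Then $F^-\le F^+$. If $(c,s)\ne(0,0)$, equality forces $a$ to be a product $a_1(u)a_2(\lambda)$ on $\operatorname{supp}\nu\times\operatorname{supp}\mu$. Moreover*

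$$h^-\le\hat h^-=\max_\mu\min_\nu F^-\le\min_\nu\max_\mu F^+=\hat h^+\le h^+.\tag{5}$$

**Proof.** We have $\mathcal H_\nu\psi=\min\{\int\psi\rho^2d\nu:\int\rho\,d\nu=1\}$, and the unique minimizer is proportional to $1/\psi$. Take the minimizer for $\psi=\mathcal A_\mu a$ and use it as a competitor for each $a(\cdot,\lambda)$. This gives $\mathcal A_\mu\mathcal H_\nu a\le\mathcal H_\nu\mathcal A_\mu a$, with equality only in the product case. The same holds with $\mu$ and $\nu$ interchanged, which proves the first two assertions.

The function $Q^-$ is convex in $(\nu,j)$. By the minimax theorem,
$$\hat h^-=\max_\mu\min_{\nu,j}\mathcal A_\mu Q^-=\max_\mu\min_\nu F^-.$$
Exchanging the players gives the formula for $\hat h^+$. The inequalities in (5) are now immediate. Q.E.D.

Next we construct the layered patterns that the players will use. With $a$ and $g$ evaluated at $(u,\lambda)$, put
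$$G(u,\lambda,k,r)=g-\frac{k^2}{a}-ar^2+2ck,\qquad G^*(u,\lambda,\rho,l)=g+a\rho^2+\frac{l^2}{a}-2sl .$$

**Proposition 4.** *Fix $\xi,\eta\in\mathbb R^N$ and $\varepsilon>0$.*

*(i) There are $K,\kappa\ge0$ and orthonormal $e_1,e_2$ such that, for all $u,\lambda$, all $\zeta\in\mathbb R^N$ and all real $k,r,\rho,l$, the vector $\sigma=a(u,\lambda)\zeta$ satisfies*

$$\eta\cdot\sigma+g\ge G-\varepsilon-K\sigma\cdot(\zeta-\xi)+2\kappa(r-s)\,\sigma\cdot e_2+2\kappa k\,(\zeta-\xi)\cdot e_1,\tag{6}$$

$$\eta\cdot\sigma+g\le G^*+\varepsilon+K\sigma\cdot(\zeta-\xi)-2\kappa(\rho-c)\,\sigma\cdot e_1-2\kappa l\,(\zeta-\xi)\cdot e_2.\tag{7}$$

*(ii) There is a profile $(\lambda,k,r)$ with $\langle r\rangle=s$ and $\langle\min_uG\rangle\ge h^--\varepsilon$. There is another with $\langle r\rangle=s$ and $\min_u\langle G\rangle\ge\hat h^--\varepsilon$.*

*(iii) There are $j\in\mathbb R$, a finite Borel partition $(E_\iota)$ of $E$, and profiles $(u_\iota,\rho_\iota,l_\iota,\Gamma_\iota)$ such that*
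$$\langle\rho_\iota\rangle=c,\qquad\langle l_\iota\rangle=j,\qquad\langle\Gamma_\iota\rangle\le h^-+\varepsilon,$$
*and $G^*(u_\iota,\lambda,\rho_\iota,l_\iota)\le\Gamma_\iota$ for $\lambda\in E_\iota$. With $\hat h^-$ in place of $h^-$, the profile $u_\iota$ can be taken independent of $\iota$.*

**Proof.** (i) Suppose $\xi,\eta\ne0$, and take $K=\kappa^2=|\eta|/|\xi|$. The vectors $\frac12(\kappa\xi\pm\eta/\kappa)$ are orthogonal and have lengths $c$ and $s$. So we can choose $e_1,e_2$ with
$$\kappa\xi=ce_1+se_2,\qquad\eta/\kappa=ce_1-se_2.$$
The differences between the larger and the smaller sides of (6) and (7) are then
$$\varepsilon+a\Big|\kappa\zeta-\frac kae_1-re_2\Big|^2\qquad\text{and}\qquad\varepsilon+a\Big|\kappa\zeta-\rho e_1-\frac lae_2\Big|^2 .$$
If $\xi=0$ or $\eta=0$, then $c=s=0$ and $G\le g\le G^*$. Take $\kappa=0$ and $K=\beta|\eta|^2/(4\varepsilon)$, so that $|\eta\cdot\sigma|\le\varepsilon+K\sigma\cdot(\zeta-\xi)$.

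(ii) Let $S(s')$ and $\hat S(s')$ be the suprema of $\langle\min_uG\rangle$ and $\min_u\langle G\rangle$ over profiles with $\langle r\rangle=s'$. They are finite because $G\le\max g+\beta c^2$. They are concave because two profiles can be placed side by side in any proportion. Hence
$$S(s)=\inf_j\sup_{s'}\,[S(s')+2j(s'-s)],$$
and the same holds for $\hat S$. Completing squares gives
$$\sup_{k,r}\,[\mathcal A_\nu G+2j(r-s)]=Q^-(\nu,\lambda,j).$$
For $S$, the supremum over profiles reduces to one over constant triples $(\lambda,k,r)$. The minimax theorem in $\nu$ and $(k,r)$ then gives $S(s)=h^-$. For $\hat S$, identify a profile with its law, a finitely supported probability on $E\times\mathbb R^2$. The minimax theorem in $\nu$ and this law gives $\hat S(s)=\hat h^-$.

(iii) Let $j$ be optimal in (4). For $\lambda_0\in E$, choose a finitely supported $\nu$ with $Q^-(\nu,\lambda_0,j)\le h^-+\varepsilon/2$, and a profile $u(y)$ with law $\nu$. With the means evaluated at $\lambda_0$, put
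$$\rho(y)=\frac{c\,\mathcal H_\nu a}{a(u(y),\lambda_0)},\qquad l(y)=\frac{j\,a(u(y),\lambda_0)}{\mathcal A_\nu a},\qquad\Gamma=G^*(u,\lambda_0,\rho,l)+\frac\varepsilon2 .$$
Then $\langle\rho\rangle=c$, $\langle l\rangle=j$ and $\langle\Gamma\rangle=Q^-(\nu,\lambda_0,j)+\varepsilon/2$. The inequality $G^*\le\Gamma$ holds for $\lambda$ near $\lambda_0$, and finitely many such neighbourhoods cover $E$. For $\hat h^-$, one finitely supported $\nu$ serves for all $\lambda_0$. Q.E.D.

We now turn these pointwise inequalities into guarantees over a short time. For $\eta\in L^2(Z,\mathbb R^N)$ and a motion with coefficient $a(u,\lambda)$ on an interval $I$ of length $\tau$, put
$$R=\frac1\tau\int_I\!\int_Z\big(\eta\cdot\sigma+g(u,\lambda)\big)\,dz\,dt .$$

**Proposition 5.** *Let $\bar x\in X$, $\eta\in L^2(Z,\mathbb R^N)$ and $\varepsilon>0$. Put $\mathbf h=\int_Zh^-(D\bar x,\eta)$ and $\hat{\mathbf h}=\int_Z\hat h^-(D\bar x,\eta)$. There is $\tau_0>0$ such that the following hold for every $\tau\le\tau_0$.*

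*(a) Some time-independent $\lambda$ gives $R\ge\mathbf h-\varepsilon$ for every interval of length $\tau$, every $u$, and every corresponding motion that starts near $\bar x$.*

*For problem (1) with $b=\tau$ and $x_0=\bar x$, and for every partition $\pi$:*

*(b) against each $\pi$-strategy of the disturbance, some $u$ gives $R\le\mathbf h+\varepsilon$;*

*(c) some random $\pi$-strategy of the disturbance gives $\mathbb ER\ge\hat{\mathbf h}-\varepsilon$ against all random $\pi$-strategies of the controller;*

*(d) against each random $\pi$-strategy of the disturbance, some deterministic $u$ gives $\mathbb ER\le\hat{\mathbf h}+\varepsilon$.*

**Proof.** Let $0<\varepsilon'<1$. The constants in $O(\varepsilon')$ below depend only on $\bar x,\eta,F,Z,a,g$. Let $h(z)$ denote $h^-(D\bar x(z),\eta(z))$ in cases (a) and (b), and $\hat h^-(D\bar x(z),\eta(z))$ in cases (c) and (d). Then $h\in L^1(Z)$.

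*Localization.* Let $z_0$ be a Lebesgue point of $h$ and an $L^2$-Lebesgue point of $D\bar x$ and $\eta$. Apply Proposition 4 to $\xi_0=D\bar x(z_0)$, $\eta_0=\eta(z_0)$ and $\varepsilon'$. Put $L=\max\{K,2\kappa|\langle k\rangle|,2\kappa|j|\}$. All small balls $\Omega$ centred at $z_0$ satisfy
$$\int_\Omega\big(|\eta-\eta_0|^2+L^2|D\bar x-\xi_0|^2+|h-h(z_0)|\big)\le\varepsilon'^2|\Omega| .$$
By Vitali's theorem there are finitely many disjoint such balls $\Omega_i\subseteq Z$, with centres $z_i$, and functions $\varphi_i\in C_c^\infty(\Omega_i)$, $0\le\varphi_i\le1$, such that
$$\int_Z\Big(1-\sum_i\varphi_i\Big)(1+|\eta|^2+|h|)\le\varepsilon'^2 .$$
By (2), $\tau^{-1}\iint|\sigma|^2$ is bounded. So the Cauchy–Schwarz inequality gives

$$R=\frac1\tau\sum_i\iint\varphi_i(\eta_i\cdot\sigma+g)+O(\varepsilon'),\qquad\sum_ih(z_i)\int\varphi_i=\int_Zh+O(\varepsilon').\tag{8}$$

Write $Dx-\xi_i=Dw+(D\bar x-\xi_i)$, and use (3) for the first summand. For all constant vectors $d_i$ with $|d_i|\le L_i$ we obtain

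$$\frac1\tau\sum_i\iint\varphi_i\,(K_i\sigma+d_i)\cdot(Dx-\xi_i)\le C''\tau^{1/2}+O(\varepsilon').\tag{9}$$

Choose $\tau_0\le1$ with $C''\tau_0^{1/2}\le\varepsilon'$. This choice does not involve $\pi$. Outside the balls, the inputs constructed below take an arbitrary fixed value. Inside $\Omega_i$ we omit the index $i$ from the objects given by Proposition 4.

*(a)* In $\Omega_i$, use the first profile of Proposition 4(ii), evaluated at $y=nz\cdot e_2$. Apply (6) with $\zeta=Dx$. Its last three terms add up to
$$-(K\sigma-2\kappa\langle k\rangle e_1)\cdot(Dx-\xi_i)+2\kappa(r-s)\,\sigma\cdot e_2+2\kappa(k-\langle k\rangle)(Dx-\xi_i)\cdot e_1 .$$
Multiply by $\varphi_i/\tau$, integrate and sum over $i$. The first term is bounded below by means of (9). The other two tend to zero as $n\to\infty$, uniformly over the motions, by Proposition 2. Finally, $G\ge\min_uG$, which is a profile with mean at least $h(z_i)-\varepsilon'$. For large $n$, (8) gives $R\ge\mathbf h-O(\varepsilon')$.

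*(c)* Use the second profile of Proposition 4(ii). On the $q$-th interval of $\pi$ evaluate it at $y=nz\cdot e_2+\vartheta_q$, where the $\vartheta_q$ are independent and uniform on $[0,1]$. The control on that interval is independent of $\vartheta_q$. Averaging $G$ over $\vartheta_q$ therefore gives at least $\min_u\langle G\rangle\ge h(z_i)-\varepsilon'$. The remaining terms are treated as in (a), with Proposition 2 applied on each interval of $\pi$.

*(b)* We construct $u$ successively on the intervals $I_q$ of $\pi$. When $I_q$ is reached, the disturbance on $I_q$ is already determined. For $t\in I_q$, $z\in\Omega_i$ and $\lambda(t,z)\in E_\iota$, put $u(t,z)=u_\iota(n_qz\cdot e_1)$. At such points (7) bounds $\eta_i\cdot\sigma+g$ from above by

$$
\begin{aligned}
&h(z_i)+2\varepsilon'+(K\sigma-2\kappa je_2)\cdot(Dx-\xi_i)\\
&\quad+(\Gamma_\iota-\langle\Gamma_\iota\rangle)-2\kappa(\rho_\iota-c)\,\sigma\cdot e_1-2\kappa(l_\iota-j)(Dx-\xi_i)\cdot e_2 .
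\end{aligned}
$$

Apply Proposition 2 on $I_q$ with the finitely many functions $\chi=\varphi_i\mathbf 1_{\{\lambda\in E_\iota\}}$. It allows us to choose $n_q$ so that the second line contributes at most $\varepsilon'|I_q|$ to $\tau R$. The first line depends neither on $\iota$ nor on $q$, so (9) applies to it on all of $T$. Hence $R\le\mathbf h+O(\varepsilon')$.

*(d)* Now $u_\iota$ does not depend on $\iota$, so the control is determined by the numbers $n_q$. Once the earlier numbers are fixed, the functions $\chi$ on $I_q$ are random, uniformly bounded, and unaffected by $n_q$. By Proposition 2 and dominated convergence, a deterministic $n_q$ makes the expected contribution of the second line at most $\varepsilon'|I_q|$. We conclude as in (b).

Taking $\varepsilon'$ small proves all four statements. Q.E.D.

**Theorem 6.** *Let $x_0,p\in X$ and $\Psi(x)=(p,x(b))$. Then, as $b\to0$,*
$$V^\pm=(p,x_0)+\int_0^b(f(t,x_0),p)\,dt+b\int_Zh^\pm(Dx_0,-Dp)\,dz+o(b).$$
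*The same expansions hold for $\hat V_\pi^\pm$ with $\hat h^\pm$ in place of $h^\pm$, uniformly in $\pi$.*

**Proof.** Put $\eta=-Dp$. Testing (1) with $p$ gives
$$J=(p,x_0)+\int_0^b(f(t,x(t)),p)\,dt+bR .$$
By (2), replacing $x(t)$ by $x_0$ in the integral produces an error $O(b^{3/2})$. Proposition 5 now gives the expansions of the lower values. Exchanging the players gives those of the upper values. Q.E.D.

The next result holds on an arbitrary horizon. It shows that under (D) the disturbance can impose any conductivity between $m$ and $M$, whatever the controller does. Note that (D) gives $m=a(u_0,\lambda_-)$ and $M=a(u_0,\lambda_+)$, so $[m,M]\subseteq[\alpha,\beta]$.

**Proposition 7.** *Assume (D). Let $x_0\in H$, let $B:T\times Z\to[m,M]$ be measurable and let $\varepsilon>0$. Then the disturbance has a strategy under which $\sup_T\|x-x_B\|\le\varepsilon$ for every control $u$.*

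**Proof.** We take $g=0$ and first show that

$$h^-(\xi,\eta)\ge A\,\xi\cdot\eta\qquad\text{for all }A\in[m,M].\tag{10}$$

Put $P_A=Ac^2+j^2/A$. For all $\nu$, $\lambda$, $k$ and $r$,
$$c^2\mathcal H_\nu a+j^2/\mathcal A_\nu a\ge2kc+2rj-\max_u\,(k^2/a+ar^2).$$
Take $\lambda=\lambda_+$, $k=Mc$ and $r=j/M$. The convex function $a\mapsto k^2/a+ar^2$ equals $P_M$ at $a=M$ and $P_m$ at $a=M^2/m$. So the right side is at least $2P_M-\max\{P_m,P_M\}$. In the same way, $\lambda=\lambda_-$, $k=mc$ and $r=j/m$ give $2P_m-\max\{P_m,P_M\}$. The larger of these two bounds is $\max\{P_m,P_M\}\ge P_A$. Hence
$$h^-\ge\min_j(P_A-2sj)=A(c^2-s^2),$$
which is (10).

By mollification we may assume that $B$ is smooth. Let $\eta^1,\eta^2,\ldots\in C_c^\infty(Z,\mathbb R^N)$ span a dense subspace of $L^2(Z,\mathbb R^N)$. For fixed $n$, define $v:T\to\mathbb R^n$ by
$$v_i(t)=\int_0^t\!\!\int_Z(\sigma-B\,Dx)\cdot\eta^i .$$
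We claim that the disturbance has a strategy $\gamma_n$ which guarantees $\sup_T|v|\le1/n$.

Let $\Lambda>0$ and $0<\delta<1$. The set $\mathcal K=\{\bar x\in X:\|D\bar x\|\le\Lambda\}$ is compact in $H$. By (2) there is $C_1=C_1(n,\Lambda)\ge1$ such that $v$ varies by at most $C_1\tau$ on any interval of length $\tau\le1$ on which the motion starts near a point of $\mathcal K$.

Given $\bar x\in\mathcal K$ and a unit vector $\omega\in S^{n-1}$, apply Proposition 5(a) with $\eta=-\sum_i\omega_i\eta^i$ and accuracy $\delta$. By (10), the disturbance so obtained guarantees
$$\iint\sigma\cdot\eta\ge\iint B\,D\bar x\cdot\eta-\delta\tau .$$
Also $\iint B\,Dw\cdot\eta=-\iint w\operatorname{div}(B\eta)=O(\tau^{3/2})$. So we may choose $\tau=\tau(\bar x,\omega)\le\delta^2/C_1^2$, of the form $b2^{-q}$, such that the increment $\Delta v$ over the interval satisfies $\omega\cdot\Delta v\le2\delta\tau$. Consequently

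$$\omega'\cdot\Delta v\le3\delta\tau\qquad\text{if }\ \|x(t_0)-\bar x\|<\tau\ \text{ and }\ |\omega'-\omega|<\delta/C_1 .\tag{11}$$

Finitely many of the open sets of pairs $(x(t_0),\omega')$ in (11) cover $\mathcal K\times S^{n-1}$. For some $d>0$ they also cover $\{\operatorname{dist}(\cdot,\mathcal K)<d\}\times S^{n-1}$. Choose a dyadic partition of $T$ whose mesh is at most the least of the corresponding lengths $\tau$. By Proposition 1 we can also require that every state moves by less than $d$ during one mesh interval.

The strategy is as follows. At a decision time $t$, put $\omega'=v(t)/|v(t)|$, or any fixed unit vector if $v(t)=0$.

- If $(x(t),\omega')$ lies in one of the selected sets, take the first such set and play its disturbance for its time $\tau$, or until time $b$. We call this an active step.
- Otherwise play a fixed action for one mesh interval. We call this an idle step.

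Both $x(t)$ and $v(t)$ are determined by the past inputs, so this defines a strategy.

By (11), a complete active step increases $(\delta^2+|v|^2)^{1/2}$ by at most
$$3\delta\tau+\frac{C_1^2\tau^2}{2\delta}\le4\delta\tau .$$
Within an active step, $v$ varies by at most $\delta$. Throughout an idle step $x(t)\notin\mathcal K$, so $\|Dx(t)\|>\Lambda$ for almost every such $t$. Since $|\dot v|\le C(n)\|Dx\|$, the total variation of $v$ on the idle steps is at most
$$C(n)\Lambda^{-1}\int_0^b\|Dx\|^2dt\le C_2(n)/\Lambda .$$
Thus $\sup_T|v|\le(2+4b)\delta+C_2(n)/\Lambda$. Taking $\Lambda$ large and $\delta$ small proves the claim.

Now let $u_n$ be arbitrary controls, and let $x_n,\sigma_n$ be the states and fluxes that they produce against $\gamma_n$. Along a subsequence, $x_n\to x$ in $C(T,H)$ and weakly in $W(T)$, and $\sigma_n\to\sigma$ weakly in $L^2$. The claim gives $\sigma=B\,Dx$, so $x=x_B$ by uniqueness. Since the $u_n$ were arbitrary, $\gamma_n$ has the required property for large $n$. Q.E.D.

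We can now prove the criterion.

**Theorem 8.** *Let $g=0$, and fix $b$ and $f$. The following are equivalent:*

*(i) $V^+=V^-$ for every $x_0\in H$ and every continuous $\Psi$;*

*(ii) $h^+=h^-$ on $\mathbb R^N\times\mathbb R^N$;*

*(iii) (D) or (D\*) holds.*

*Under (D) the value is $\sup\{\Psi(x_B):B:T\times Z\to[m,M]\text{ measurable}\}$, and the constant control $u_0$ is optimal. Under (D\*) the value is the corresponding infimum.*

**Proof.** (iii)⇒(i). Assume (D). The control $u_0$ keeps the conductivity in $[m,M]$, so $V^+\le\sup_B\Psi(x_B)$. Proposition 7 gives $V^-\ge\Psi(x_B)$ for every such $B$. For (D\*), exchange the players.

(i)⇒(ii). Suppose $h^+(\xi,\eta)>h^-(\xi,\eta)$. Choose $x_0,p\in C_c^\infty(Z)$ with $Dx_0=\xi$ and $Dp=-\eta$ on a ball. By (5), $\int_Z(h^+-h^-)(Dx_0,-Dp)>0$. For $\Psi(x)=(p,x(\tau))$, the values are those of the game with horizon $\tau$. By Theorem 6 they differ when $\tau$ is small.

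(ii)⇒(iii). For an interval $I=[\alpha',\beta']\subseteq(0,\infty)$ and $A\in I$, put
$$H_I(A)=\frac{\alpha'\beta'}{\alpha'+\beta'-A},\qquad\Phi_I(c,j)=\min_{A\in I}\Big[c^2H_I(A)+\frac{j^2}{A}\Big].$$
The function $1/H_I$ is the chord of $1/A$ over $I$. So $H_I(A)$ is the least harmonic mean of a law on $I$ with arithmetic mean $A$, and it is attained by a law on the endpoints. The function $\Phi_I$ is even and convex in $j$, because the bracket is jointly convex in $(A,j)$. We need two more facts.

(F1) $H_I(A)\le A$, with equality exactly at the endpoints. If $I\subseteq I'$, then $H_{I'}\le H_I$ on $I$. This inequality is strict at interior points of $I$ when $I\ne I'$.

(F2) Let $\alpha'<\beta'$. The minimum defining $\Phi_I(1,j)$ can be attained at $\alpha'$ only if $j^2\le\alpha'^3/\beta'$, and at $\beta'$ only if $j^2\ge\beta'^3/\alpha'$.

The first follows from the strict convexity of $1/A$, and the second from differentiating at the endpoints.

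Let $I_u$ and $I^\lambda$ be the convex hulls of $a(u,E)$ and $a(U,\lambda)$. As functions of $(c,s)$,
$$h^-=\min_j\Big[\max_\lambda\Phi_{I^\lambda}(c,j)-2sj\Big],\qquad h^+=\max_j\Big[2cj-\max_u\Phi_{I_u}(s,j)\Big].$$

*Step 1: the numbers $m$ and $M$.* At $(c,s)=(1,0)$ and $(0,1)$, condition (ii) gives

$$M:=\max_\lambda\min_ua=\min_u\max_\lambda a,\qquad m:=\min_\lambda\max_ua=\max_u\min_\lambda a.\tag{12}$$

This is Isaacs' condition. Exchanging the players interchanges $m$ and $M$, so we may assume $m\le M$. We shall prove (D). Put $I=[m,M]$. By (12), every $I_u$ contains $I$, and every $I^\lambda$ meets $I$.

*Step 2: the common Hamiltonian.* Put
$$h_0=\max_j\,[2cj-\Phi_I(s,j)]=\max_{A\in I}\,[c^2A-s^2H_I(A)].$$
By (F1), $h^+\ge h_0$. Using a point of $I^\lambda\cap I$ and (F1) again, we get
$$\Phi_{I^\lambda}(c,j)\le\max_{A\in I}\,[c^2A+j^2/H_I(A)].$$
This bracket is affine in $A$ and convex in $j$, so the minimax theorem gives $h^-\le h_0$. By (ii), $h^-=h_0=h^+$.

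*Step 3: the action $u_0$.* Since $h^+=h_0$, the even convex functions $\max_u\Phi_{I_u}(1,\cdot)$ and $\Phi_I(1,\cdot)$ have the same conjugate. They therefore coincide. Take $j^2=mM$ and choose $u_0$ with $\Phi_{I_{u_0}}(1,j)=\Phi_I(1,j)$.

If $m<M$, then (F2) shows that the minimum for $I$ is attained at an interior point. By (F1), $I_{u_0}=I$.

If $m=M$, then $\Phi_{I_{u_0}}(1,m)=2m$. So $A=m$ is a minimizer and $H_{I_{u_0}}(m)=m$. By (F1), $m$ is an endpoint of $I_{u_0}$, and (F2) then forces $I_{u_0}=\{m\}$. Exchanging the players gives $\lambda_0$ with $I^{\lambda_0}=\{m\}$. Thus (D) holds with $\lambda_\pm=\lambda_0$.

*Step 4: the actions $\lambda_\pm$ when $m<M$.* For $A\in\{m,M\}$ we have $h^-=h_0\ge A(c^2-s^2)$. Taking $c=1$ and $s=j/A$, with $j>0$, gives
$$\max_\lambda\Phi_{I^\lambda}(1,j)\ge A+j^2/A .$$
Let $j^2<mM$, and choose $\lambda$ with $\Phi_{I^\lambda}(1,j)\ge M+j^2/M$. Since $A+j^2/A<M+j^2/M$ for $m\le A<M$, the interval $I^\lambda$ meets $I$ only at $M$. So $I^\lambda=[M,\beta']$, and the minimum is attained at $M$. By (F2), $\beta'\le M^3/j^2$. Letting $j^2\uparrow mM$ and using the compactness of $E$, we obtain $\lambda_+$.

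For $j^2>mM$ the same argument gives $I^\lambda=[\alpha',m]$ with $\alpha'\ge m^3/j^2$. Letting $j^2\downarrow mM$, we obtain $\lambda_-$. Q.E.D.

Finally we let the players pay for their actions. We call a continuous $g$ *separated* if $g=g_1(u)-g_2(\lambda)$.

**Theorem 9.** *(a) If $a$ is independent of $u$ or of $\lambda$, the game has a value for all $b$, $x_0$, $\Psi$ and all separated $g$.*

*(b) Otherwise there are a separated $g$, functions $x_0,p\in C_c^\infty(Z)$ and $c_0>0$ such that, for $\Psi(x)=(p,x(b))$ and all small $b$,*
$$V^+-V^-\ge c_0b .$$

*(c) If $a$ is not a product $a_1(u)a_2(\lambda)$, these data can be chosen so that also $\hat V_\pi^+-\hat V_\pi^-\ge c_0b$ for all small $b$ and every $\pi$.*

**Proof.** (a) Suppose that $a$ is independent of $u$, and let $u_*$ minimize $g_1$. Then
$$V^+\le\sup_\lambda J(u_*,\lambda)=\sup_\lambda\inf_uJ(u,\lambda)\le V^-.$$
The other case is symmetric.

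(b), (c). Choose $x_0$ and $p$ as in the proof of Theorem 8, with $\xi=\eta$ a unit vector. By Theorem 6 and (5), it suffices to find a separated $g$ for which $h^+>h^-$, respectively $\hat h^+>\hat h^-$, at $(c,s)=(1,0)$.

If $a$ is not a product, choose $u_1,u_2,\lambda_1,\lambda_2$ with $\det(a(u_i,\lambda_k))\ne0$. If $a$ is a product that depends on both variables, choose them so that both factors are nonconstant on these points.

Suppose first that $U=\{u_1,u_2\}$ and $E=\{\lambda_1,\lambda_2\}$. Let $\nu_\theta$ have weights $1-\theta$ and $\theta$, and put
$$\psi_k(\theta)=\mathcal H_{\nu_\theta}a(\cdot,\lambda_k)+\mathcal A_{\nu_\theta}g_1-g_2(\lambda_k).$$
Both functions are convex, and at least one is strictly convex. Choose $g_1$ so that $\psi_1'(\frac12)+\psi_2'(\frac12)=0$. Then choose $g_2$ so that $\psi_1(\frac12)=\psi_2(\frac12)=0$. For the uniform law $\mu_0$ on $E$,
$$F^-(\nu_\theta,\mu_0)=\tfrac12\big(\psi_1(\theta)+\psi_2(\theta)\big)\ge0,$$
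with equality only at $\theta=\frac12$. Also $F^-(\nu_{1/2},\mu)=0$ for all $\mu$. Hence $\hat h^-=0$.

If the determinant is nonzero, Proposition 3 gives $F^+(\nu_\theta,\mu_0)>0$ for every $\theta\in[0,1]$, including $\theta=\frac12$. So $\hat h^+>0=\hat h^-$.

In the product case $\psi_1'(\frac12)\ne\psi_2'(\frac12)$, so neither derivative vanishes. Therefore
$$h^-=\max_k\min_\theta\psi_k(\theta)<0=\hat h^-\le h^+ .$$

For general $U$ and $E$, extend $g_1$ and $g_2$ continuously. Add $n\operatorname{dist}(\cdot,\{u_1,u_2\})$ to $g_1$ and $n\operatorname{dist}(\cdot,\{\lambda_1,\lambda_2\})$ to $g_2$. We bound the lower Hamiltonians from above by taking $j=0$ in (4), restricting $\nu$ to $\{u_1,u_2\}$ for $h^-$, and taking $\nu=\nu_{1/2}$ for $\hat h^-$. As $n\to\infty$, the penalized maximum over $E$ tends to the maximum over $\{\lambda_1,\lambda_2\}$. So the upper limits of $h^-$ and $\hat h^-$ are at most their two-point values. In the same way, the lower limits of $h^+$ and $\hat h^+$ are at least their two-point values. The strict inequalities therefore hold for large $n$. Q.E.D.

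## 4. Applications

In all three examples $g=0$.

**(A) Separated dynamics.** Let $a=a_1(u)+a_2(\lambda)$. This is the standard situation in which Isaacs' condition holds automatically. Under (D), the action $u_0$ minimizes $a(\cdot,\lambda_+)$ and maximizes $a(\cdot,\lambda_-)$, so $a_1$ is constant. Likewise (D\*) forces $a_2$ to be constant. Hence, if both summands are nonconstant, the proof of Theorem 8 gives a smooth initial state and a linear payoff for which the game has no value.

**(B) A threshold that the Isaacs Hamiltonian does not detect.** Give each player two actions, with rows indexed by $u$ and columns by $\lambda$, and let
$$a=\begin{pmatrix}1&2\\1&d\end{pmatrix},\qquad d\ge2 .$$
Isaacs' condition holds, and the Isaacs Hamiltonian is $\max\{\xi\cdot\eta,\,2\,\xi\cdot\eta\}$ for every $d$.

The constants in (D) must satisfy (12), so $m=1$ and $M=2$. Condition (D\*) would require $2\le1$. Thus the game has a value for all initial states and all continuous $\Psi$ if and only if
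$$d\le4 .$$
For $d\le4$ the controller's second action does not lower its guaranteed cost for any $\Psi$. For $d>4$ there are data for which it prevents the disturbance from forcing that cost.

**(C) The open-loop min-max problem.** Let $U=E=[1,2]$ and $a=u+\lambda$. Take $\xi\perp\eta$ with $c=s=1$. By symmetry, $\hat h^+=-\hat h^-\ge0$.

Suppose that both vanish, and let $\mu$ and $\nu$ attain the outer maximum and the outer minimum in (5). Then
$$0\le F^-(\nu,\mu)\le F^+(\nu,\mu)\le0 .$$
By Proposition 3, $u+\lambda$ is a product on $\operatorname{supp}\nu\times\operatorname{supp}\mu$. So one of the two measures is a point mass. If $\mu$ is a point mass, then $\hat h^-=\min_{\nu'}(\mathcal H_{\nu'}a-\mathcal A_{\nu'}a)<0$, a contradiction. The other case is symmetric. Hence $\hat h^+>0>\hat h^-$.

By Theorem 6, for suitable smooth $x_0,p$ and small $b$, the gap $\hat V_\pi^+-\hat V_\pi^-$ is bounded below by a positive multiple of $b$, whatever the partition. For $\pi=\{0,b\}$ this says that the open-loop problem $\inf_u\sup_\lambda J$ has no value even in mixed strategies. The proof of Proposition 5(d) shows why: each player gains by using layers finer than those of the opponent, and can do so without observing them.
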